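# Thinking Near and Far: Hierarchical Partitions and the Competitive Ratio of Distributed Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large control systems are usually hierarchies, with fast local controllers beneath slow regional ones. We derive this architecture from communication delay. We study linear systems on a graph with adversarial disturbances, no predictions, and costs that are sums of local norms. We assume bounded coupling, non-oscillatory dynamics, and slow actuators that are not too cheap. The input matrices need not be invertible. Let $\kappa$ bound both the cost of absorbing a unit impulse and the delay across an edge.

For every connected graph and every metric of delays, the best competitive ratio of a distributed controller, in the worst case over such systems of arbitrary local dimension, lies between $H/16$ and $O(H+\log\kappa)$. Here $H$ measures how long a random hierarchical partition must keep the endpoints of an edge apart. A hierarchy of $O(\log\kappa)$ independent layers attains the upper bound. The lower bound rounds an arbitrary controller into a hierarchy. When messages travel one hop per step and the diameter is at least $\kappa$, the bounds agree up to a constant factor. On a long cycle whose nodes can absorb their own impulses, the best worst-case ratio with $L$ layers is $\Theta(L\kappa^{1/L})$ for $2\le L\le\log_2\kappa$, in the absence of hold constraints.

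## I. INTRODUCTION

In a large system, the more a controller sees, the longer it has to wait. A generator's governor responds at once to a local measurement. Area control responds later to regional measurements. Dispatch sees the whole grid and is the slowest of the three. Similar arrangements appear in communication networks and motor control [2].

Goel, Chen and Wierman [1] asked for a theory in which such a separation follows from a single optimization problem. For norm costs they gave a two-level policy, MRPC, and bounded its cost against the offline optimum. Their model has no network: the fast controller sees the entire disturbance immediately and cancels it through an invertible input matrix. They left open non-invertible input matrices, delay, and decomposition across space and time together.

Once information takes time to travel, a hierarchy is one design among many. Nodes could gossip, run a distributed solver, or plan over overlapping neighborhoods. To derive the hierarchy, one must show that none of these alternatives does substantially better. We prove a minimax statement of this kind for each network separately.

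### A. Contributions of this paper

Our plants have costs that are sums of local norms, bounded coupling, non-oscillatory dynamics, and a lower bound on the price of slow actuation. Section II makes these assumptions precise and defines the recovery cost $\kappa$. It also defines the *hierarchy number* $H$, which depends only on the graph, the delays and $\kappa$.

First, for every graph and delay metric we construct a plant on which every distributed controller has competitive ratio at least $H/16$ (Theorem 1). The controller may be nonlinear and randomized, with unlimited memory and computation. The plant has large local dimension.

Second, we give a policy, Hierarchical Replay Control (HRC), with ratio $O(H+\log\kappa)$ on every plant in the class (Theorem 2). Its $j$-th layer plans about once every $2^j$ steps, over regions that a message can cross in about $2^j$ steps. No layer uses the decisions of another, and the hierarchy does not depend on the plant's matrices or norms. For this class of plants, the result covers all three directions left open in [1].

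Third, we draw consequences for networks in which messages travel one hop per step (Section V). On any $N$-node graph the ratio is $O(\log N+\log\kappa)$. On planar graphs of diameter at least $\kappa$ the optimal worst-case ratio is $\Theta(\log\kappa)$, whereas on large cubic expanders it is $\Theta(\kappa)$. On a long cycle, two layers cannot guarantee a ratio below order $\sqrt\kappa$, and the optimal order requires $\Omega(\log\kappa)$ layers.

### B. Related literature

The guarantee in [1] grows linearly with the price of cancelling a disturbance outright. It allows arbitrary dynamics and, using predictions, arbitrarily cheap slow actuators, so our results do not contain it. Matni and Doyle [3] and Matni, Ames and Doyle [2] obtain layered architectures by relaxing and decomposing a global problem. Our aim is the complementary one of comparing a layered design with every other admissible controller.

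Competitive analysis of centralized problems has advanced considerably since [1]. Convex functions can be chased with a ratio linear in the dimension [4], [5], and with a dimension-free ratio when they are well conditioned [6]. Optimal competitive controllers are known for quadratic costs [7].

The closest distributed result is that of Lin et al. [8]. They prove near-optimal competitive ratios for networked online optimization with smooth costs and strongly convex node costs, given predictions over a fixed neighborhood. Their analysis, like work on distributed quadratic control [9], [10], rests on exponential decay of sensitivities, which we do not assume. Ballotta et al. [11] show that latency can favor decentralized control over centralized control.

Measuring an information pattern by a worst-case ratio goes back to Papadimitriou and Yannakakis [12]. Solving a static program on random clusters and averaging the solutions is the method of [13], [14]. Averaging over shifted time windows comes from Averaging Fixed Horizon Control [15]. Random hierarchies are a standard tool for online upper bounds [16]–[18], and $H$ is a truncated form of Bartal's embedding distortion [16]. Our filters follow the pattern of a Littlewood–Paley decomposition, and the handover between layers resembles the logarithmic method [19]. Our rounding uses correlated sampling [20], [21].

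To our knowledge, the new elements are the converse for every network and a construction that matches it, up to the additive logarithm, in the presence of dynamics and delay.

## II. MODEL

Let $G=(V,E)$ be a connected graph with $N\ge2$ nodes. Node $v$ has a state $x_t(v)$, a fast input $f_t(v)$ and a slow input $s_t(v)$. Each lies in its own finite-dimensional normed space, and the disturbance $w_t(v)$ lies in the state space of $v$. All these norms are arbitrary and are written $\|\cdot\|$. The norm of a network vector is the sum over nodes, and the norm of a signal is the sum over time. Matrices carry the induced norm.

As in [1], the offline problem is

$$
\begin{aligned}
OPT(w)=\min_{x,f,s}\quad&\sum_{t=1}^T\|x_t\|+\|f_t\|+\|s_t\|\\
\text{s.t.}\quad&x_t=Ax_{t-1}+B^ff_t+B^ss_t+w_t,\qquad x_0=0,
\end{aligned}
\tag{1}
$$

where $s$ is constant on each *slot* $\{ik+1,\dots,(i+1)k\}$. The blocks $A_{uv}$, $B^f_{uv}$ and $B^s_{uv}$ vanish unless $u=v$ or $uv\in E$.

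**Information.** Delays are given by an integer-valued metric $\delta$ on $V$, with zero distances allowed. A controller is *admissible* if the inputs of $v$ at time $t$ depend only on a shared random seed and on

$$\{w_{t'}(u):\ u\in V,\ t'\le t-\delta(u,v)\}.$$

The plant is known to every node. The competitive ratio is the least $C$ such that $\mathbb E\,ALG(w)\le C\cdot OPT(w)$ for all $w$, where $ALG$ is the controller's cost. The benchmark is thus both centralized and clairvoyant.

We speak of *hop delays* when $\delta$ is the graph distance. In that case, induction on $t$ shows that $v$ can reconstruct $x_{t-1}(v)$ from its information, so local state feedback is included.

**Plants.** Fix $M\ge1$ and an integer $\kappa\ge2$ with $\delta(u,v)\le\kappa$ for every edge $uv$. An *$(M,\kappa)$-system* is a plant with the following three properties.

**(A1) Bounded coupling.** For every node $v$ and fast input $\xi$ at $v$, we have $\sum_{u\ne v}\|B^f_{uv}\xi\|\le M\|\xi\|$. In addition, $k\|B^s\|\le M$.

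**(A2) Non-oscillatory dynamics.** For all $t\ge0$,
$$\|A^t\|\le M,\qquad (t+1)\|A^t(I-A)\|\le M.$$

**(A3) Recovery.** Suppose the only disturbance is a vector $\xi$ at node $u$ at time 1. Then some fast input, vanishing at each node $v$ before time $1+\delta(u,v)$, achieves cost at most $\kappa\|\xi\|$ with $s=0$. We call this input a *recovery response*.

The diagonal blocks of $B^f$ are unrestricted in (A1). The condition on $B^s$ says that a slow input costs at least a $1/M$ fraction of what it costs to hold its effect in the state for one slot.

Assumption (A2) is the Ritt condition of operator theory [22]. It allows marginal stability. It holds with $M=1$ for storage networks ($A=I$), and more generally when each node retains a fraction $a_v\in[0,1]$ of its state. It also holds with $M=2/(1-\|A\|)$ for strict contractions.

Assumption (A3) replaces invertibility. It holds if each node has a backup actuator that changes its own state at price $\kappa$ per unit. For any input matrices it holds once $\kappa\ge MT$, by doing nothing. A system is *locally recoverable* if each recovery response uses only the input of the node that was hit.

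We study the quantity

$$\rho_M(G,\delta,\kappa)=\sup_{(M,\kappa)\text{-systems}}\ \inf_{\text{admissible controllers}}\ \text{competitive ratio}.$$

The supremum ranges over all dimensions, norms, horizons $T$ and slot lengths $k$.

**Hierarchies.** The *latency* of a partition $P$ of $V$ is the largest delay between two nodes in the same part. Let $\partial P$ be the set of edges whose endpoints lie in different parts.

A *hierarchy* is a sequence of partitions $P_0,\dots,P_{\kappa-1}$, each refining the next, in which $P_t$ has latency at most $t$. The *merge time* of an edge is $\ell(e)=|\{t<\kappa:e\in\partial P_t\}|$. The *hierarchy number* is

$$H=H(G,\delta,\kappa)=\min_{\text{random hierarchies}}\ \max_{e\in E}\ \mathbb E\,\ell(e).$$

## III. HARDNESS OF CONTROL ACROSS SPACE AND TIME

Although $H$ is defined through hierarchies, it limits every controller.

**Theorem 1.** *For every $G$, $\delta$ and $\kappa$ as above, there is a locally recoverable $(1,\kappa)$-system, with $A=I$ and no slow actuator, on which every admissible controller has competitive ratio at least $H/16$.*

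We begin with a dual description of $H$. For a probability distribution $\mu$ on $E$, let $c_t(\mu)$ be the minimum of $\mu(\partial P)$ over partitions of latency at most $t$. This is nonincreasing in $t$.

**Lemma 1.** $\displaystyle\max_\mu\sum_{t=0}^{\kappa-1}c_t(\mu)\le H\le4\max_\mu\sum_{t=0}^{\kappa-1}c_t(\mu).$

*Proof.* By the minimax theorem,
$$H=\max_\mu\ \min_{\text{hierarchies}}\ \sum_{t<\kappa}\mu(\partial P_t).$$
This gives the first inequality.

For the second, fix $\mu$ and let $m=\lfloor\log_2\kappa\rfloor$. For $0\le i\le m$, let $\tilde P_i$ attain $c_{2^i-1}(\mu)$. For $2^j-1\le t<2^{j+1}-1$, let $P_t$ be the common refinement of $\tilde P_j,\dots,\tilde P_m$. This defines a hierarchy, and
$$\sum_{t<\kappa}\mu(\partial P_t)\le\sum_{j=0}^m2^j\sum_{i=j}^mc_{2^i-1}\le\sum_{i=0}^m2^{i+1}c_{2^i-1}\le4\sum_{t<\kappa}c_t.$$
The last step uses $2^{i-1}c_{2^i-1}\le\sum_{t=2^{i-1}}^{2^i-1}c_t$ for $i\ge1$. ∎

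### A. A system that demands agreement

Fix $\mu$ and put $\mu_v=\sum_{e\ni v}\mu_e$, so that $\sum_v\mu_v=2$. Let $q=2N\kappa$, and let $\Omega=\{1,\dots,q\}^V$ be a set of *scenarios*. For $y\in\mathbb R^\Omega$, define the marginal $\pi_vy\in\mathbb R^q$ by
$$(\pi_vy)(i)=\sum_{\omega:\ \omega_v=i}y(\omega).$$
We write $\mathbf 1_i$ for a standard basis vector. Assign each edge to one of its endpoints, called its owner.

The system $\Sigma_\mu$ has $A=I$, $T=\kappa$, $k=1$ and no slow actuator. The state of $v$ consists of a vector $p_v\in\mathbb R^q$ and a vector $p_e\in\mathbb R^\Omega$ for each edge that $v$ owns. Its norm is
$$\mu_v\|p_v\|_1+\sum_{e\text{ owned by }v}\mu_e\|p_e\|_1.$$

The input of $v$ is a pair $(g,h)$ with norm $\mu_v\|g\|_1+\kappa\|h\|$. It acts as follows.

- The vector $g\in\mathbb R^\Omega$ adds $\pi_vg$ to $p_v$. It adds $g$ to $p_e$ for each edge that $v$ owns, and subtracts $g$ from $p_e$ for each other edge at $v$.
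- The backup input $h$ is added directly to the state of $v$, and $\|h\|$ is its state norm.

Coordinates of weight zero are omitted. The effect of $g$ on other nodes has norm at most $\mu_v\|g\|_1$. Hence $\Sigma_\mu$ is a locally recoverable $(1,\kappa)$-system.

For $a\in\Omega$, the disturbance $w^a$ subtracts $\mathbf 1_{a_v}$ from each $p_v$ at time 1 and is zero afterwards. If every node plays $g=\mathbf 1_a$ at time 1, the state stays at zero. Therefore
$$OPT(w^a)\le2.\tag{2}$$

If $y_v$ is the cumulative $g$-input of $v$ and no backup is used, the state has norm
$$D(y,a)=\sum_v\mu_v\|\pi_vy_v-\mathbf 1_{a_v}\|_1+\sum_{uv\in E}\mu_{uv}\|y_u-y_v\|_1.$$
Here we set $y_v=0$ when $\mu_v=0$. Each node must therefore hold a signed measure on scenarios that fits its own observation and agrees with its neighbors. We show that any way of doing this encodes a partition.

### B. Rounding a controller

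Let $K$ assign to each node $v$ a set $K(v)\ni v$ of nodes it has heard from. Call a partition *$K$-centered* if for each part $C$ there is a node that belongs to $K(v)$ for every $v\in C$. Let $\gamma(K)$ be the minimum of $\mu(\partial P)$ over $K$-centered partitions.

**Lemma 2.** *Let $a$ be uniform on $\Omega$, and let each $y_v\in\mathbb R^\Omega$ be a function of $(a_u)_{u\in K(v)}$. Then*
$$\gamma(K)\le\mathbb E\,D(y,a)+\frac{2N}{q}\sum_v\mu_v\,\mathbb E\|y_v\|_1.$$

*Proof.* Fix $a$. Let $S(\omega)=\{u:\omega_u=a_u\}$ be the set of nodes at which the scenario $\omega$ is correct. Define
$$\varepsilon_v=\|\pi_vy_v-\mathbf 1_{a_v}\|_1,\qquad\lambda_v=\sum_{\omega:\ S(\omega)\not\subseteq K(v)}|y_v(\omega)|.$$
Thus $\lambda_v$ is the mass that $v$ places on lucky guesses.

We use the scenarios as labels, together with one private label $*_v$ for each node. Node $v$ receives the weights
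$$z_v(\omega)=\begin{cases}|y_v(\omega)|&\text{if }\emptyset\ne S(\omega)\subseteq K(v),\\0&\text{otherwise,}\end{cases}\qquad z_v(*_v)=\varepsilon_v+\lambda_v,$$
with zero weight on the other private labels.

Let $y'_v$ be the restriction of $|y_v|$ to $\{\omega:S(\omega)\ne\emptyset\}$. Then
$$\|y'_v\|_1\ge|(\pi_vy_v)(a_v)|\ge1-\varepsilon_v,\qquad\|y'_u-y'_v\|_1\le\|y_u-y_v\|_1.$$
The vector $z_v$ arises from $y'_v$ by deleting mass $\lambda_v$ and adding mass $\varepsilon_v+\lambda_v$. Consequently $\|z_v\|_1\ge1$, and
$$\|z_u-z_v\|_1\le\|y_u-y_v\|_1+\varepsilon_u+\varepsilon_v+2\lambda_u+2\lambda_v.\tag{3}$$

Now apply correlated sampling. Let $U_v$ be the set of pairs $(l,\eta)$ in which $l$ is a label and $0<\eta\le z_v(l)$. Its measure is $\|z_v\|_1$. Draw an infinite sequence of independent uniform points from $\bigcup_vU_v$, and give $v$ the label of the first point that falls in $U_v$. Let $P$ be the partition of $V$ by labels.

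This partition is $K$-centered. A part with a private label is a singleton. For a part with label $\omega$, any node of the nonempty set $S(\omega)$ belongs to $K(v)$ for every member $v$.

Nodes $u$ and $v$ receive the same label if the first point in $U_u\cup U_v$ lies in $U_u\cap U_v$. Hence
$$\Pr[uv\in\partial P]\le\frac{|U_u\triangle U_v|}{|U_u\cup U_v|}\le\|z_u-z_v\|_1.$$
Averaging (3) over $\mu$ now gives
$$\gamma(K)\le D(y,a)+2\sum_v\mu_v\lambda_v.$$

Finally, take the expectation over $a$. Conditioning on $(a_u)_{u\in K(v)}$ fixes $y_v$. Each fixed $\omega$ then agrees with $a$ at some node outside $K(v)$ with probability at most $N/q$. So $\mathbb E\lambda_v\le(N/q)\,\mathbb E\|y_v\|_1$. ∎

**Proposition 1.** *Suppose that, for each $t<\kappa$, the inputs of $v$ through time $t+1$ depend on $w^a$ only through $(a_u)_{u\in K_t(v)}$. Then the controller's competitive ratio on $\Sigma_\mu$ is at least $\frac12\sum_{t=0}^{\kappa-1}\gamma(K_t)$.*

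*Proof.* Fix the random seed, and let $y^t$ be the cumulative $g$-input through time $t+1$. Let $\Gamma$ be the total cost of all $g$-inputs, so that $\sum_v\mu_v\|y^t_v\|_1\le\Gamma$ for every $t$.

A backup input $h$ costs $\kappa\|h\|$. It lowers the state cost by at most $\|h\|$ in each of at most $\kappa$ steps. Therefore
$$ALG(w^a)\ge\sum_{t<\kappa}D(y^t,a)+\Gamma.$$
Sum Lemma 2 over $t$ and use $2N\kappa/q=1$. This gives $\mathbb E_a\,ALG(w^a)\ge\sum_t\gamma(K_t)$. Averaging over the seed and applying (2) completes the proof. ∎

*Proof of Theorem 1.* Choose $\mu$ to attain the maximum in Lemma 1. Proposition 1 applies to every admissible controller with $K_t(v)=\{u:\delta(u,v)\le t\}$. A $K_t$-centered partition has latency at most $2t$, by the triangle inequality. The ratio is therefore at least
$$\frac12\sum_{t<\kappa}c_{2t}(\mu)\ge\frac14\sum_{t<\kappa}c_t(\mu)\ge\frac H{16}.\qquad∎$$

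## IV. ARCHITECTURAL DECOMPOSITION ACROSS SPACE AND TIME

Section III turned a controller into a hierarchy. We now turn a hierarchy into a controller.

### A. An overview of HRC

Each layer divides space and time into boxes. It waits until the disturbances in a box are known throughout that box, computes the response it would have liked to make, and replays that response late. It later reverses the response, at the moment the next layer acts on the same disturbances with a wider view.

Signals vanish at times $t\le0$. Let $Z$ be the unit delay, $(Zx)_t=x_{t-1}$, and put
$$Q(x,f,s)=(I-AZ)x-B^ff-B^ss.$$
The dynamics in (1) say that $Q(x,f,s)=w$ on $[1,T]$.

A *schedule* is a sequence of integers $1=\tau_0<\tau_1<\dots<\tau_J\le\kappa$, with $J\ge1$, such that

- every $\tau_j\ge k$ is a multiple of $k$, and
- every edge has delay at most $2\tau_J$.

We set $\tau_{J+1}=\kappa$.

Layer $j\in\{0,\dots,J\}$ uses a partition $P^j$ of latency at most $\tau_j-1$. It also draws an independent uniform offset $\theta_j$ modulo $\tau_j$. It divides the positive integers into *windows* by cutting after each $t\equiv\theta_j\pmod{\tau_j}$. A *box* is a set $b=C\times\mathcal I$, where $C\in P^j$ and $\mathcal I\subseteq[1,T]$ is a window. Let $\chi_b$ be its indicator.

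**Planning.** For each box, layer $j$ solves the convex program
$$\min_{x,f,s}\ \|x\|+\|f\|+\|s\|+\tau_j\|r\|,\qquad r=\chi_bw-Q(x,f,s),\tag{4}$$
over signals that vanish outside $b$, with $s$ constant on every slot. Ties are broken by a fixed rule, so the solution $(x^b,f^b,s^b,r^b)$ depends only on $\chi_bw$.

The residual $r^b$ is the disturbance that the plan leaves unserved, including anything it spills outside the box. Let $x^j,f^j,s^j,r^j$ be the sums of the solutions over the boxes of layer $j$. Let $W_j$ be the sum of the optimal values.

**Replay.** Put $\Delta_0=0$, and $\Delta_j=4\tau_j$ for $1\le j\le J$. Define
$$\Lambda_j=(I-Z^{\Delta_j})^2\quad(0\le j\le J),\qquad\Lambda_{J+1}=I,\qquad F_j=\Lambda_{j+1}-\Lambda_j.$$
Since $\Lambda_0=0$, we have $\sum_{j=0}^JF_j=I$. For $j<J$,
$$F_j=\big(2Z^{\Delta_j}-Z^{2\Delta_j}\big)-\big(2Z^{\Delta_{j+1}}-Z^{2\Delta_{j+1}}\big).$$
The first bracket is the replay and the second is the reversal. The top filter $F_J$ consists of the first bracket alone.

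HRC plays
$$f=\sum_{j=0}^JF_jf^j+f^{\rm rec},\qquad s=\sum_{j=0}^JF_js^j.\tag{5}$$
The term $f^{\rm rec}$ disposes of what the top layer leaves unserved. For each top-layer box $b$, node $u$ and time $t$, it includes the recovery response to the vector $(F_Jr^b)_t(u)$, shifted to start at time $t$.

### B. Performance of HRC

**Theorem 2.** *For every $G$, $\delta$ and $\kappa$ as in Section II, and every $(M,\kappa)$-system, HRC with a suitable schedule and partitions drawn from an optimal random hierarchy is admissible. For all $w$ it satisfies*
$$\mathbb E\,HRC(w)\le2000\,M^3\,(H+\log_2\kappa)\,OPT(w).$$
*A deterministic admissible controller attains the same bound. Consequently,*
$$\frac H{16}\le\rho_M(G,\delta,\kappa)\le2000\,M^3\,(H+\log_2\kappa).$$

For given $M$ and $\kappa$, the bound is independent of the dimensions, the local norms and the horizon. The network enters only through $H$. We have not optimized the constant.

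The second condition in (A2) cannot be dropped, even when $\delta\equiv0$ and hence $H=0$. Give one node the state space $\mathbb R^\kappa$ with the $\ell_1$ norm, and make the other nodes trivial. Let $A$ be the cyclic shift, let $B^f=\mathbf 1_1$ with cost $|f|$, and let $T\ge\kappa$. Then $\|A^t\|=1$. Assumption (A3) holds because any mass can be cancelled when it reaches coordinate 1.

For the single disturbance $w_2=\mathbf 1_2$, the offline controller plays $f_1=-1$ and pays 2. An online controller with finite ratio must play $f_1=0$, since the disturbance might be zero throughout. Coordinate $t$ of $x_t$ then equals 1 for $2\le t\le\kappa$, so the ratio is at least $(\kappa-1)/2$.

### C. Proof of Theorem 2

We first justify the price that (4) puts on residuals. An unserved disturbance may remain in the state forever. After filtering, however, its total cost is proportional to the delay of the filter. Write $R=(I-AZ)^{-1}=\sum_{t\ge0}A^tZ^t$.

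**Lemma 3.** *For every integer $\Delta\ge0$ and every signal $r$,*
$$\|R(I-Z^\Delta)^2r\|\le12M^2\Delta\,\|r\|.$$

*Proof.* The case $\Delta=0$ is trivial. Otherwise the operator is convolution with the kernel $A^t-2A^{t-\Delta}+A^{t-2\Delta}$, where negative powers are read as zero. It suffices to sum the norms of this kernel. The terms with $t<3\Delta$ contribute at most $(3+4+1)M\Delta=8M\Delta$.

For $t=i+2\Delta$ with $i\ge\Delta$, the kernel equals
$$A^i(I-A^\Delta)^2=\sum_{0\le l,l'<\Delta}A^{i+l+l'}(I-A)^2.$$
By (A2),
$$\|A^n(I-A)^2\|\le\|A^{\lfloor n/2\rfloor}(I-A)\|\,\|A^{\lceil n/2\rceil}(I-A)\|\le\frac{4M^2}{(n+1)^2}.$$
These terms therefore contribute at most $\sum_{i\ge\Delta}4M^2\Delta^2/(i+1)^2\le4M^2\Delta$. ∎

The next lemma shows that the independently computed plans fit together.

**Lemma 4.** *For any schedule, partitions and offsets, HRC is admissible, its slow input is constant on slots, and*
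$$HRC(w)\le96M^2\sum_{j=0}^J\frac{\tau_{j+1}}{\tau_j}\,W_j.$$

*Proof.* **Admissibility.** A box of layer 0 consists of one time step and a set of latency zero. Its nodes know its data immediately.

Consider a box $C\times\mathcal I$ of layer $j\ge1$, and let $t_0=\min\mathcal I$. Every node of $C$ knows the data in the box by time $t_0+2\tau_j$. The plan first affects an input at time $t_0+4\tau_j$ or later.

For a top-layer box, $(F_Jr^b)_t(u)$ vanishes unless $t\ge t_0+4\tau_J$ and $u$ lies in $C$ or is adjacent to it. Node $v$ therefore takes part in the corresponding recovery response no earlier than time $t_0+4\tau_J+\delta(u,v)$. Every node of $C$ is within delay $3\tau_J$ of $u$, and the window ends before $t_0+\tau_J$. By the triangle inequality, $v$ knows the data in time.

**Slots.** If $\tau_j<k$, no slot fits in a window, so $s^j=0$. Otherwise every delay in $F_j$ is a multiple of $k$. In both cases $F_js^j$ is constant on slots.

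**The state.** Every time $t\le T-\tau_j+1$ lies in a window contained in $[1,T]$. At those times, $Q(x^j,f^j,s^j)+r^j=w$. Every delay in $F_j$ is at least $\tau_j-1$, and $F_j$ commutes with $Q$. Hence
$$Q(F_jx^j,F_jf^j,F_js^j)+F_jr^j=F_jw\quad\text{on }[1,T].\tag{6}$$

Let $x^{\rm rec}$ be the sum of the state trajectories of the recovery responses. Then $Q(x^{\rm rec},f^{\rm rec},0)=F_Jr^J$ on $[1,T]$. Summing (6) over $j$ shows that the inputs (5) produce the state
$$x=\sum_{j=0}^JF_jx^j+\sum_{j<J}RF_jr^j+x^{\rm rec}.$$

**Cost.** The absolute values of the coefficients of $F_j$ sum to at most 6. The replayed plans of layer $j$ thus cost at most $6(\|x^j\|+\|f^j\|+\|s^j\|)$. For $j<J$, Lemma 3 gives
$$\|RF_jr^j\|\le12M^2(\Delta_j+\Delta_{j+1})\|r^j\|\le96M^2\tau_{j+1}\|r^j\|.$$
By (A3), the recovery responses cost at most $3\kappa\sum_b\|r^b\|$, where the sum is over top-layer boxes and $\kappa=\tau_{J+1}$. Comparing these three bounds with the objective in (4) proves the claim. ∎

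It remains to compare the box problems with the offline optimum. For $\phi\in\mathbb R^E$, write $\phi(\partial P)=\sum_{e\in\partial P}\phi_e$.

**Lemma 5.** *For each $w$ there are weights $\phi_e\ge0$, with $\sum_e\phi_e\le M\cdot OPT$, such that for every layer $j$ and every choice of $P^j$,*
$$\mathbb E_{\theta_j}W_j\le3M\cdot OPT+2\tau_j\,\phi(\partial P^j).$$

*Proof.* Let $(x^*,f^*,s^*)$ be optimal in (1), extended by zero after time $T$. Then $Q(x^*,f^*,s^*)$ equals $x^*$ minus a sum of *transfers*. Each transfer has an origin $(v,t)$ and is of one of two kinds:

- a vector $A_{uv}x^*_t(v)$, with destination $(u,t+1)$;
- a vector $B^f_{uv}f^*_t(v)$ or $B^s_{uv}s^*_t(v)$, with destination $(u,t)$.

Let $\phi_e$ be the total norm of the transfers across $e$ in both directions. Assumptions (A1) and (A2) give $\sum_e\phi_e\le M\cdot OPT$.

In box $b$, consider the candidate $(\chi_bx^*,\chi_bf^*,\chi_bs^*)$. The boxes are disjoint, so the state and input costs of these candidates total at most $OPT$. The residual of the candidate is
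$$\chi_bQ(x^*,f^*,s^*)-Q(\chi_bx^*,\chi_bf^*,\chi_bs^*).$$
The term $\chi_bx^*$ cancels. A transfer survives only if exactly one of its origin and destination lies in $b$, so it survives for at most two boxes.

Moreover, a surviving transfer must either cross an edge of $\partial P^j$ or be an $A$-transfer that leaves the last step of a window. A given step ends a window with probability $1/\tau_j$. The expected total norm of the residuals is therefore at most
$$2\phi(\partial P^j)+\frac{2M\|x^*\|}{\tau_j}.$$

To make the candidates feasible, set the slow input to zero on each slot that is split between windows. A given slot is split with probability at most $k/\tau_j$. This step lowers the input cost and raises the expected residual norm by at most
$$\frac k{\tau_j}\|B^s\|\,\|s^*\|\le\frac{M\|s^*\|}{\tau_j}.$$
Substituting in (4),
$$\mathbb E_{\theta_j}W_j\le OPT+2M\|x^*\|+M\|s^*\|+2\tau_j\,\phi(\partial P^j).$$
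The first three terms total at most $3M\cdot OPT$. ∎

*Proof of Theorem 2.* Let $m=\lceil\log_2k\rceil$. Take $\tau_j=\lceil2^{j-m}k\rceil$ for $0\le j\le J$, where $J$ is the last index at which this number is at most $\kappa$. Then
$$2^{j-1}<\tau_j\le2^j,\qquad\tau_{j+1}\le2\tau_j\qquad(0\le j\le J).$$
In particular, $\tau_0=1$, $\tau_1=2$ and $\kappa\le2\tau_J$. For $j<m$ we have $\tau_j<k$, and for $j\ge m$ the period $\tau_j$ is a multiple of $k$. So this is a schedule. It has $J+1\le2+\log_2\kappa\le3\log_2\kappa$ layers.

Draw an optimal random hierarchy and set $P^j=P_{\tau_j-1}$. Because the partitions are nested, $e\in\partial P^j$ exactly when $\tau_j\le\ell(e)$. If $i$ is the largest such index, then
$$\sum_{j:\ e\in\partial P^j}\tau_j\le\tau_i+2^i\le3\tau_i\le3\ell(e).$$
If there is no such index, the sum is zero. Lemmas 4 and 5 now give
$$
\begin{aligned}
\mathbb E\,HRC&\le192M^2\Big(3M(J+1)\,OPT+6\sum_e\phi_e\,\mathbb E\,\ell(e)\Big)\\
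&\le192M^3\,(9\log_2\kappa+6H)\,OPT,
\end{aligned}
$$
which implies the stated bound.

For a deterministic controller, average the inputs (5) over the finitely many hierarchies and offsets. Averaging preserves admissibility and constancy on slots. It does not increase the expected cost, because the dynamics are affine and the costs are convex. The lower bound on $\rho_M$ is Theorem 1. ∎

## V. CONSEQUENCES FOR ARCHITECTURE DESIGN

Throughout this section we use hop delays and treat $M$ as a constant.

### A. The role of the network

We use two published results. Every $N$-point metric $\delta$ admits a random ultrametric $\sigma\ge\delta$ with $\mathbb E\,\sigma(u,v)\le O(\log N)\,\delta(u,v)$ for all $u,v$ [17]. Every planar graph with nonnegative edge weights has, for each $t\ge1$, a partition that cuts an $O(1/t)$ fraction of the weight and whose parts have diameter at most $t$ in the hop metric of the whole graph [23].

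**Proposition 2.** *With hop delays, the following hold.*

1. *For every $G$,*
$$\tfrac12\ln\big(1+\min\{\kappa,\operatorname{diam}G\}\big)\le H\le\min\{\kappa,O(\log N)\}.$$
2. *If $G$ is planar, then $H=O(\log\kappa)$.*
3. *Suppose $G$ is 3-regular and every set $S$ of at most $N/2$ nodes has at least $\alpha|S|$ boundary edges. Then $H\ge\frac\alpha3\min\{\kappa,\lfloor\log_2(N/3)\rfloor\}$.*

*Proof.* (1) Let $\mu$ be uniform on a shortest path with $n=\operatorname{diam}G$ edges. A part of latency at most $t$ contains at most $t+1$ nodes of this path. For $t<n$, the partition therefore cuts at least $\lfloor n/(t+1)\rfloor\ge n/(2(t+1))$ of its edges. Lemma 1 gives the lower bound.

The bound $H\le\kappa$ is immediate. For the other upper bound, let $P_t$ consist of the equivalence classes of the relation $\sigma(u,v)\le t$. This is a hierarchy, and $\ell(uv)\le\lceil\sigma(u,v)\rceil$.

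(2) We have $c_t(\mu)=O(1/(t+1))$ for every $\mu$. Apply Lemma 1.

(3) For $t<\lfloor\log_2(N/3)\rfloor$, a part of latency at most $t$ has at most $3\cdot2^t\le N/2$ nodes. The partition thus cuts at least $\alpha N/2$ of the $3N/2$ edges. Apply Lemma 1 with $\mu$ uniform. ∎

Combining Proposition 2 with Theorem 2 gives the following values.

| Network, with hop delays | Optimal worst-case ratio $\rho_M$ |
|---|---|
| Any graph | $O(\log N+\log\kappa)$ |
| Any graph of diameter at least $\kappa$ | $\Theta(H)$ |
| Planar graph of diameter at least $\kappa$ | $\Theta(\log\kappa)$ |
| Cubic expander with fixed $\alpha>0$ and $N\ge\max\{\kappa,6\}$ | $\Theta(\min\{\kappa,\log N\})$ |

A linear dependence on the price of cancellation, as in [1], is thus unavoidable on large expanders. On planar networks of any size it improves to a logarithm.

### B. The number of timescales

Call a controller an *$L$-layer controller* if there are integer radii $0=d_0\le d_1\le\dots\le d_{L-1}$ with the following property. The inputs of $v$ at time $t$ depend only on the seed and on those $w_{t'}(u)$ for which
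$$\delta(u,v)\le d_i\le t-t'\quad\text{for some }i.$$
Thus layer $i$ sees $d_i$ hops with a delay of $d_i$ steps. The definition restricts only information, and the layers may be combined in any way.

**Theorem 3.** *Let $G$ be a cycle with $N\ge2\kappa$ nodes and hop delays, and let $2\le L\le\log_2\kappa$. Over locally recoverable $(M,\kappa)$-systems with $k=1$, the best worst-case ratio of an $L$-layer controller is at least $L\kappa^{1/L}/8$ and at most $O(M^3L\kappa^{1/L})$.*

*Proof.* For the lower bound, use $\Sigma_\mu$ with $\mu$ uniform. Replace each $d_i$ by $\min\{d_i,\kappa\}$, which changes nothing within the horizon, and put $d_L=\kappa$. For $d_i\le t<d_{i+1}$, Proposition 1 applies with $K_t(v)$ equal to the ball of radius $d_i$ around $v$.

Each part of a $K_t$-centered partition has at most $2d_i+1<N$ nodes. On a cycle, a partition with at least two parts cuts at least as many edges as it has parts. So $\gamma(K_t)\ge1/(2d_i+1)$. By the inequality of arithmetic and geometric means, the ratio is at least
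$$\frac12\sum_{i=0}^{L-1}\frac{d_{i+1}-d_i}{2d_i+1}=\frac14\sum_{i=0}^{L-1}\left(\frac{2d_{i+1}+1}{2d_i+1}-1\right)\ge\frac L4\Big((2\kappa+1)^{1/L}-1\Big).$$
Since $\kappa^{1/L}\ge2$, this is at least $L\kappa^{1/L}/8$.

For the upper bound, let $\beta=\lceil\kappa^{1/L}\rceil$. Run HRC with the periods $\tau_j=\beta^j$ for which $j\le L-1$ and $\beta^j\le\kappa$. This is a schedule, and $\tau_{j+1}/\tau_j\le\beta$ for all $j\le J$.

Let $P^j$ be a uniformly rotated partition of the cycle into $\lceil N/\tau_j\rceil$ arcs of at most $\tau_j$ nodes. It cuts each edge with probability at most $2/\tau_j$. Lemma 5 gives $\mathbb E\,W_j\le7M\cdot OPT$, and Lemma 4 then gives a ratio of at most $672M^3L\beta$.

Layer 0 uses only a node's own data. Layer $j\ge1$ uses data that lie within $\tau_j$ hops and are at least $\tau_j$ steps old. Because recovery is local, the same is true of $f^{\rm rec}$ with $j=J$. So this is an $L$-layer controller. ∎

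With two timescales, the best ratio in this setting is $\Theta(\sqrt\kappa)$, however the regions are sized. Achieving the optimal order $\log\kappa$ requires $L=\Omega(\log\kappa)$.

## VI. CONCLUDING REMARKS

For non-oscillatory plants with bounded coupling and local norm costs, we have shown that the worst-case cost of communication delay is governed by a graph partitioning problem. A good random hierarchy yields a good controller for every such plant. Conversely, if every such plant has a good controller of any design, then the network has a good random hierarchy. The pairing of fast with local and slow with regional follows from the delays alone, even when every actuator can move at every step.

Several questions remain. Our bounds differ by an additive $O(\log\kappa)$, so they do not determine the ratio when communication is fast enough that $H\ll\log\kappa$. The plant in Theorem 1 has local dimension exponential in $N$, and networks of low-dimensional nodes may admit better controllers. Oscillatory plants need a further parameter, as the cyclic shift example shows. Finally, we limited the speed of messages but not their size, and it would be useful to know what replaces $H$ when bandwidth is limited too.
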